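\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CCC}{\mathcal{C}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\HHH}{\mathcal{H}}
\newcommand{\JJJ}{\mathcal{J}}
\newcommand{\XXX}{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A head start for martingale merging functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The functions that merge $K$ uncorrelated test martingales into a test martingale are the normalized positive multiaffine polynomials.
  Many other merging functions are valid for testing, and some of them cannot be dominated by such a polynomial to within less than an exponential factor.
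  This paper asks what head start the polynomials need: by what factor must each input be multiplied for one polynomial to match a given competitor wherever the competitor is at least 2?
  The answer depends on the number of rounds of testing, in a fixed cyclic order, for which the competitor is valid.
  It is $K/\ln2+O(1)$ for one round and has the exact order $\log^2K$ for any fixed number of rounds greater than one.
  For anytime-valid competitors its order is between $\log K$ and $\log^2K$, so that it amounts to $\Theta(\log\log K)$ bits per martingale.
  No symmetry or monotonicity is assumed.
  The upper bound rests on Park and Pham's proof of the Kahn--Kalai conjecture, and it extends to all anytime-valid multiple testing procedures that use the current martingale values and have error probability at most $1/2$.
\end{abstract}

\section{Introduction}

When several Sceptics take turns in gambling against a null hypothesis, their capital processes are uncorrelated test martingales in the sense of Shafer \cite[Sect.~12.3]{Shafer}.
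Vovk \cite{Vovk} showed that the only functions that always merge such martingales into a test martingale are convex mixtures of products of their arguments, and he built multiple testing procedures from these functions.
But testing does not require the merged process to be a martingale.
It is enough for its expectation to be at most 1 when we stop, and this weaker requirement admits many more functions.
How much do we lose by ignoring them?

If the loss is measured by a factor in front of the merged value, it can be exponential in the number $K$ of Sceptics.
Such a factor is hard to interpret, since doubling the capital of each Sceptic can already multiply the merged value by $2^K$.
In this paper the loss is measured at the inputs.
We ask how much richer each Sceptic would have to be for a mixture of products to catch up with the competitor.
A factor of order $\log^2K$ turns out to be sufficient as soon as the competitor allows each Sceptic a second turn.
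This order is optimal for every fixed number of turns greater than one.
When the number of turns is unlimited, we determine the logarithm of the optimal factor, asymptotically, only to within a factor of 2.

The closest earlier results describe merging under other kinds of dependence.
For arbitrarily dependent e-values, weighted averages of the inputs and the constant 1 form a complete class \cite{Wang,VW21}; see de Heide \cite{deHeide} for a dynamic setting.
For sequential e-values a complete class is given by gambling systems whose stakes may depend on the earlier inputs in an arbitrary way \cite[Theorem~1]{VW24}.
Elementary symmetric polynomials have recently been studied by Ming et al.\ \cite{Ming}, who show that the largest normalized one gives a valid test for independent (but not for sequential) e-values, and by Dubey and Huo \cite{DH}, who use them to pool evidence across exchangeable hypotheses.
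I am not aware of an earlier comparison of multiaffine polynomials with all valid competitors in terms of rescaled inputs.

The main tool comes from the theory of thresholds for random sets.
If each martingale can end up only at 0 or at one other fixed value, a positive multiaffine polynomial dominating a test is a fractional cover in Talagrand's \cite{Talagrand} sense.
Our question then becomes a version of the fractional Kahn--Kalai problem \cite{KK,FKNP,PP}, whose answer is $\log K$.
The second logarithm appears because martingales can reach many different levels, and most of our work goes into showing that this effect is real.

We write $\log$ for the binary logarithm and $\ln$ for the natural one.
The proofs of the theorems are collected in Appendix~\ref{app:proofs}.

\section{Merging after several rounds}

A \emph{test martingale} is a nonnegative martingale starting from 1.
Martingales $S^{(1)},\dots,S^{(K)}$ in a filtration $(\FFF_n)$ are \emph{uncorrelated} if there is a predictable sequence $k_1,k_2,\dots$, the \emph{schedule}, such that only $S^{(k_n)}$ may change at step $n$.
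We write $S_n$ for the vector of their values at time $n$.
By the conditional Jensen inequality, $\phi(S_n)$ is a supermartingale whenever $\phi\ge0$ is continuous and concave in each argument separately.
(For $K=2$, such processes and functions are the subject of Aumann and Hart \cite{AH}.)

A \emph{martingale merging function} is one that maps any uncorrelated test martingales to a test martingale.
According to \cite[Sect.~3]{Vovk}, these are exactly the polynomials
\[
  M(s)=\sum_{I\subseteq\{1,\dots,K\}}c_I\prod_{k\in I}s_k,
  \qquad c_I\ge0,\quad\sum_Ic_I=1.
\]

Their competitors will be Borel functions $F:[0,\infty)^K\to[0,\infty)$.
The \emph{cyclic schedule} is $1,\dots,K,1,\dots,K,\dots$, and each pass through $1,\dots,K$ is a \emph{round}.
Let us say that $F$ is an \emph{$r$-round merging function} if
\[
  \E F(S_{rK})\le1
\]
for all test martingales that are uncorrelated with the cyclic schedule.
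Let us say that it is an \emph{anytime} (or \emph{$\infty$-round}) \emph{merging function} if $\E F(S_n)\le1$ for all $n$ and all uncorrelated test martingales, whatever their schedule.
Stopping keeps martingales uncorrelated, and so the last condition says that $F(S_n)$ is always an e-process.

Since a Sceptic may abstain from betting, these classes shrink as $r$ grows.
The largest, for $r=1$, consists of the merging functions for sequential e-values \cite{VW24}.
The smallest, for $r=\infty$, is still far from being dominated by martingale merging functions.
For example, split $K=2m$ Sceptics into pairs and consider
\[
  F(s):=(4/3)^m\prod_{i=1}^m
  \bigl(1-(1-s_{2i-1}/2)_+(1-s_{2i}/2)_+\bigr).
\]
It is separately concave and $F(1,\dots,1)=1$, so it is an anytime merging function.
Let $X$ be $(2,0)$ or $(0,2)$ on each pair, independently and with equal probabilities.
Then $F(X)=(4/3)^m$, whereas $\E M(X)\le1$ for every martingale merging function~$M$.

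We will say that $M$ \emph{matches $F$ with head start $L$} if
\begin{equation}\label{eq:match}
  M(Ls)\ge F(s)\qquad\text{whenever }F(s)\ge2.
\end{equation}
The restriction to $F(s)\ge2$ ignores only very weak evidence.
The head start is a means of comparison: it is $M(S_n)$, and not $M(LS_n)$, that is valid for testing.

Let $H_r(K)$ be the infimum of $L\ge1$ such that every $r$-round merging function of $K$ arguments is matched with head start $L$ by some martingale merging function.
Call $s$ \emph{$\ell$-sparse} if at most $\ell$ of its components exceed $1/2$, and define $H_r(K,\ell)$ in the same way but requiring \eqref{eq:match} only for $\ell$-sparse $s$.
This quantity is decreasing in $r$ and increasing in $\ell$, and $H_r(K,K)=H_r(K)$.

\section{A polylogarithmic head start is enough}

Let $s^*$ be obtained from $s$ by replacing all components not exceeding $1/2$ by 0.

\begin{theorem}\label{thm:upper}
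  Let $F$ be a 2-round merging function, $1\le\ell\le K$, and
  \[
    L:=128\log(2\ell)\log(4K).
  \]
  There is a martingale merging function $M$ such that $M(Ls^*)\ge F(s)$ for all $\ell$-sparse $s$ with $F(s)\ge2$.
\end{theorem}

The polynomial $M$ does not depend on $s$, and there is no upper limit on the components of $s$ or on $F(s)$.
For $\ell=K$ the sparsity condition is vacuous.
If $F$ is symmetric, we can average $M$ over the permutations of its arguments, which gives a mixture of normalized elementary symmetric polynomials.

The theorem has a dynamic interpretation.
Take $\ell=K$, and suppose that the competitor reports $F(S_n)\ge2$.
If at a later time each martingale that exceeded $1/2$ has grown by a factor of $L$, then $M$ reports at least $F(S_n)$, whatever has happened to the other martingales.
For martingales growing at a fixed exponential rate, this takes $O(\log\log K)$ further observations each.

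The constant 128 has not been optimized, and the result should be read asymptotically.
For $\ell=K$ it improves on the elementary linear bound in Theorem~\ref{thm:rounds}(a) below only when $K$ is in the tens of thousands.

\section{How much head start is needed}

The next theorem shows that the second round changes the picture completely, while any fixed number of further rounds affects only the constant.

\begin{theorem}\label{thm:rounds}
  As $K\to\infty$:
  \begin{itemize}
  \item[(a)] $H_1(K)=K/\ln2+O(1)$;
  \item[(b)] for each fixed integer $r\ge2$ and all sufficiently large $K$,
    \[
      \frac{\ln^2K}{1600\,r}\le H_r(K)\le128\log(2K)\log(4K);
    \]
  \item[(c)] $(1-o(1))\ln K\le H_\infty(K)\le128\log(2K)\log(4K)$.
  \end{itemize}
\end{theorem}

The competitors used for the lower bounds in (b) and (c) are ordinary tests: each is a multiple of the indicator of an increasing set.

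The lower bound in (c) is the coupon collector effect, familiar from the theory of thresholds \cite{KK}.
It accounts for the factor $\log(2\ell)$ in Theorem~\ref{thm:upper}.
In the Park--Pham theorem this is the only factor, and the size of the ground set plays no role.
One might therefore expect a bounded head start to be enough against anytime competitors when only a few martingales are large.
This is false already for four large martingales.

\begin{theorem}\label{thm:sparse}
  For each integer $d\ge2$ there is $c_d>0$ such that, for all sufficiently large $K$,
  \[
    H_\infty(K,d^2)\ge c_d\left(\frac{\log K}{\log\log K}\right)^{(1-1/d)^2}.
  \]
\end{theorem}

Together, Theorems~\ref{thm:upper} and~\ref{thm:sparse} determine the exponent in the sparse case, including for anytime competitors.
If $\ell=\ell(K)\to\infty$ and $\log\ell=(\log K)^{o(1)}$ (for example, if $\ell$ grows as a power of $\log K$), then
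\[
  H_r(K,\ell)=(\log K)^{1+o(1)},\qquad 2\le r\le\infty.
\]

\section{Multiple testing}

In the multiple testing picture of \cite[Sects~4 and~7]{Vovk} we observe $K$ adapted sequences $S^{(k)}$, here taken to be $[0,\infty)$-valued, which start from 1 and move one at a time according to a predictable schedule.
Only some of them are martingales; let $\JJJ$ be the unknown set of their indices.

A \emph{procedure} is a measurable map $\CCC$ that assigns to each $s\in[0,\infty)^K$ a family $\CCC(s)$ of candidates for $\JJJ$.
For every rejection set $R$ it gives the confidence region $\{|R\setminus I|:I\in\CCC(s)\}$ for the number $|R\setminus\JJJ|$ of justified discoveries.
Conversely, any system of simultaneous confidence regions based on $s$ gives a procedure, which lists the sets $I$ compatible with all the regions.
The procedure is \emph{valid at level $\alpha$} if
\[
  \P\bigl(\exists n:\JJJ\notin\CCC(S_n)\bigr)\le\alpha
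\]
for all such systems of sequences.

By Ville's inequality, any family of martingale merging functions $M_I$, one for each $I\subseteq\{1,\dots,K\}$ and with $M_\emptyset:=1$, gives the valid procedure
\[
  \CCC_M(s):=\bigl\{I:M_I\bigl((s_k)_{k\in I}\bigr)<1/\alpha\bigr\}.
\]
This is the construction behind the discovery matrices of \cite{Vovk}, without the requirement of symmetry.
With a head start, it is at least as precise as any other procedure.

\begin{corollary}\label{cor:testing}
  Let $\CCC$ be valid at a level $\alpha\in(0,1/2]$, and let $L:=128\log(2K)\log(4K)$.
  There are martingale merging functions $M_I$ such that $\CCC_M(Ls)\subseteq\CCC(s)$ for all $s$.
\end{corollary}

The reduction of this corollary to Theorem~\ref{thm:upper} is the usual argument for the completeness of closed testing; cf.\ \cite{GHS}.

\section{Conclusion}

The following questions remain open.
\begin{itemize}
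\item
  What is the order of $H_\infty(K)$?
  Each of the two logarithms in Theorem~\ref{thm:upper} is needed, or almost needed, against anytime competitors, but we have shown that they multiply only for a bounded number of rounds.
  I conjecture that the order is $\log K$.
\item
  Is the factor $1/r$ in Theorem~\ref{thm:rounds}(b) of the right order?
\item
  Our polynomials may have exponentially many monomials.
  For which competitors can a matching polynomial be evaluated efficiently?
\end{itemize}

\appendix

\section{Proofs}
\label{app:proofs}

Inequalities between vectors are componentwise.
Parameters introduced in a subsection are local to it.

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:testing}}

The proof of the theorem uses the validity of $F$ only on finite probability spaces, and it does not use the measurability of $F$.
Call a random vector \emph{simple} if its components are independent, nonnegative, and take finitely many values.
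The role of the second round is to regularize $F$.

\begin{lemma}\label{lem:envelope}
  For every 2-round merging function $F$ there is a finite increasing function $G\ge F$ such that $\E G(X)\le1$ for all simple $X$ with $\E X\le(1,\dots,1)$, and
  \begin{equation}\label{eq:truncation}
    G(s)\le G(s\wedge B)\prod_{k=1}^K\max(1,s_k/B)
  \end{equation}
  for all $s$ and $B>0$, where $(s\wedge B)_k:=\min(s_k,B)$.
\end{lemma}

\begin{proof}
  Let $G(s)$ be the supremum of $\E F(Z)$ over simple $Z$ with $\E Z\le s$.
  It is increasing and at least $F$.
  Given such a $Z$, keep each $Z_k$ independently with probability $1/\max(1,s_k/B)$ and otherwise replace it by 0.
  The new vector is simple, with mean at most $s\wedge B$.
  Since $F\ge0$, considering the event that all components are kept gives \eqref{eq:truncation}.

  Let $X$ be as in the statement, and for each of its values $x$ choose a simple $Z(x)$, independent of $X$, with mean at most $x$.
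  Let Sceptic $k$ move to $X_k$ in the first round and to $Z_k(X)$ in the second.
  Each move starts from some value $u$ and has conditional mean $u'\le u$.
  To obtain martingales, replace each move, independently with probability $\epsilon$, by a move to $(u-(1-\epsilon)u')/\epsilon\ge0$, and make no further moves after a replacement.
  The validity of $F$ gives $(1-\epsilon)^{2K}\E F(Z(X))\le1$.
  Letting $\epsilon\to0$ and taking the supremum over the $Z(x)$ we get $\E G(X)\le1$.
  In particular $G(1,\dots,1)\le1$, and \eqref{eq:truncation} with $B=1$ shows that $G$ is finite.
\end{proof}

The next lemma is Park and Pham's argument \cite{PP} in the form given to it by Park and Vondr\'ak \cite[Sect.~2]{PV}.
We repeat the proof because we need a bound proportional to the probability, however small it is.

\begin{lemma}\label{lem:PP}
  Let the elements $e$ of a finite set have weights $q_e>0$, write $q(T):=\prod_{e\in T}q_e$, and let $h\ge1$ be an integer.
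  There is a random set $W$, containing each $e$ independently with probability at most $8hq_e$, with the following property.
  For every family $\HHH$ of sets of size less than $2^h$ there is a family $\GGG$ of subsets of members of $\HHH$ such that each member of $\HHH$ contains a member of $\GGG$ and
  \[
    \sum_{T\in\GGG}q(T)\le\frac54\,\pi,
    \qquad\pi:=\P(W\text{ contains a member of }\HHH).
  \]
\end{lemma}

\begin{proof}
  Let $W:=W_1\cup\dots\cup W_h$, where the $W_i$ are independent and contain each $e$ independently with probability $8q_e/(1+8q_e)$.
  Set $\HHH_0:=\HHH$.
  At stage $i$, with $m:=2^{h-i}$, take the inclusion-minimal members of $\{A\setminus W_i:A\in\HHH_{i-1}\}$.
  Let $\GGG_i$ consist of those of size at least $m$, and let $\HHH_i$ consist of the others.

  Condition on $W_1,\dots,W_{i-1}$.
  For every set $U$ containing a member of $\HHH_{i-1}$ fix such a member $\chi(U)$; its size is at most $2m-1$.
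  If $T\in\GGG_i$ when $W_i=V$, then $U:=V\cup T$ is such a set.
  We have $\chi(U)\setminus V\subseteq T$, and so $T\subseteq\chi(U)$ by minimality.
  Therefore each $U$ arises from at most $2^{2m-2}$ pairs $(V,T)$.
  For each of them, $\P(W_i=V)\,q(T)=8^{-|T|}\P(W_i=U)$.
  If $W_i$ contains a member of $\HHH_{i-1}$, then $W$ contains a member of $\HHH$.
  Summing over $U$ and removing the conditioning gives
  \[
    \E\sum_{T\in\GGG_i}q(T)\le2^{2m-2}8^{-m}\pi=2^{-m-2}\pi.
  \]
  These bounds add up to at most $\pi/4$.

  The family $\HHH_h$ is either empty or $\{\emptyset\}$, the latter with probability at most $\pi$.
  Every member of $\HHH$ contains a member of $\GGG_1\cup\dots\cup\GGG_h\cup\HHH_h$, and the expected total weight of this family is at most $5\pi/4$.
  Take a suitable realization as $\GGG$.
\end{proof}

To prove Theorem~\ref{thm:upper}, we divide half of each Sceptic's capital between dyadic levels, much as in insuring against loss of evidence \cite{Dawid}.
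Set
\[
  h:=\lfloor\log\ell\rfloor+1,\quad
  J:=\lfloor\log K\rfloor+1,\quad
  B:=2^J,\quad
  \lambda:=32h(J+1).
\]
A \emph{ticket} is a pair $(k,j)$ with $1\le k\le K$ and $0\le j\le J$; its \emph{owner} is $k$ and its weight is $q_{k,j}:=2^{1-j}/\lambda$.
For a set $V$ of tickets, let $y_k(V)$ be the largest $2^j$ with $(k,j)\in V$, or $1/2$ if there is none.
With $G$ as in Lemma~\ref{lem:envelope}, the function $f(V):=G(y(V))$ is increasing.
For the random set $W$ of Lemma~\ref{lem:PP} the vector $y(W)$ is simple and
\[
  \E y_k(W)\le\frac12+\sum_{j=0}^J2^j\cdot8hq_{k,j}=1.
\]
Hence $\E f(W)\le1$.

Let $\XXX$ be the family of sets of at most $\ell$ tickets with distinct owners.
For $t\ge0$, apply Lemma~\ref{lem:PP} to $\{V\in\XXX:f(V)>t\}$ to obtain $\GGG(t)\subseteq\XXX$, making the same choice whenever the family is the same.
Let $a_T$ be the Lebesgue measure of $\{t\ge0:T\in\GGG(t)\}$.
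Integrating over $t$ gives
\begin{equation}\label{eq:cover}
  f(V)\le\sum_{T\subseteq V}a_T\quad(V\in\XXX),
  \qquad
  \sum_{T\in\XXX}a_Tq(T)\le\frac54\E f(W)\le\frac54.
\end{equation}
Writing $I(T)$ for the set of owners of $T$, define
\[
  P(u):=\sum_{T\in\XXX}a_Tq(T)\prod_{k\in I(T)}u_k
  \prod_{k\notin I(T)}\left(1+\frac{u_k}{\lambda B}\right).
\]
This is a multiaffine polynomial with nonnegative coefficients.
Since $B>K$ and $\lambda\ge64$, we have $P(1,\dots,1)\le\frac54e^{1/64}<\frac43$.

Let $s$ be $\ell$-sparse, and let $V\in\XXX$ consist of the tickets $(k,\lceil\log\min(s_k,B)\rceil)$ with $s_k>1/2$.
Then $y(V)\ge s\wedge B$.
For $(k,j)\in V$ we have $2^{j-1}<\min(s_k,B)$, and so
\[
  \max(1,s_k/B)\le q_{k,j}\lambda s^*_k.
\]
For every $k$ we have $\max(1,s_k/B)\le1+s^*_k/B$.
By \eqref{eq:truncation} and \eqref{eq:cover},
\[
  F(s)\le\sum_{T\subseteq V}a_T\prod_{k=1}^K\max(1,s_k/B)\le P(\lambda s^*).
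\]

It remains to normalize.
Let $P_+$ be $P$ without its constant term, which is at most $4/3$.
Then $M:=1+\frac34(P_+-P_+(1,\dots,1))$ is a martingale merging function.
If $F(s)\ge2$,
\[
  M(4\lambda s^*)\ge3P_+(\lambda s^*)\ge3F(s)-4\ge F(s).
\]
As $4\lambda\le L$, this proves the theorem.

To prove Corollary~\ref{cor:testing}, fix $I$ and let $A_I$ be the projection of $\{s:I\notin\CCC(s)\}$ onto the coordinates in $I$.
Consider two rounds of uncorrelated test martingales indexed by $I$ on a finite probability space.
Before these rounds, let each of the other sequences move from 1 to 2, which ensures $\JJJ=I$.
After them, if the martingales have ended in $A_I$, let the other sequences move to values at which $\CCC$ excludes $I$.
The validity of $\CCC$ shows that the martingales end in $A_I$ with probability at most $\alpha$.
In particular, $A_\emptyset$ is empty.
For $I\ne\emptyset$, Theorem~\ref{thm:upper} applies to $\one_{A_I}/\alpha$ and gives $M_I$ with $M_I((Ls_k)_{k\in I})\ge1/\alpha$ whenever $I\notin\CCC(s)$.

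\subsection{Two lemmas for the lower bounds}

Let $X$ be a nonnegative random vector with finitely many possible values, which we call \emph{targets}.
We say that $X$ is \emph{spread} if $\E\prod_{k\in I}X_k\le1$ for all $I$; this is a version for vectors of the spread measures of \cite{Talagrand,FKNP}.
A vector $y$ \emph{reaches} $x$ if $y\ge x$.
Progress towards $x$ will be measured by the separately concave function
\[
  \phi_x(y):=\prod_{k:x_k>0}\min(1,y_k/x_k).
\]
From now on, $Y_n$ is a vector of uncorrelated nonnegative martingales, each starting from $L$.

\begin{lemma}\label{lem:obstacle}
  Suppose $X$ is spread and each target has at most $\ell$ nonzero components.
  If $Y_{rK}$ reaches a target with probability at most $1/2$ for every $Y$ with the cyclic schedule, then $H_r(K,\ell)\ge L$.
  If $Y_N$ does so for every $N$ and every $Y$ with any schedule, then $H_\infty(K,\ell)\ge L$.
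\end{lemma}

\begin{proof}
  Let $F(s)$ be 2 if $Ls$ reaches a target and 0 otherwise.
  It belongs to the relevant class.
  If $M$ matches it on the $\ell$-sparse vectors with head start at most $L$, then taking $s=x/L$ shows $M(x)\ge2$ for every target $x$.
  But $\E M(X)\le1$.
\end{proof}

\begin{lemma}\label{lem:sum}
  Let $V^{(1)},\dots,V^{(m)}$ be uncorrelated nonnegative martingales whose constant initial values have sum $\mu$.
  For every $\delta>0$,
  \[
    \P\Bigl(\exists n:\sum_i\min(V^{(i)}_n,\delta)>3\mu\Bigr)\le e^{-\mu/\delta}.
  \]
\end{lemma}

\begin{proof}
  The martingale $\prod_i(1+V^{(i)}_n/\delta)$ starts from at most $e^{\mu/\delta}$.
  Since $1+u\ge2^u$ on $[0,1]$, it exceeds $8^{\mu/\delta}\ge e^{2\mu/\delta}$ at some time on the event in question.
  Apply Ville's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rounds}(a) and (c)}

Let $F$ be a 1-round merging function.
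As in the proof of Lemma~\ref{lem:envelope}, $\E F(X)\le1$ for simple $X$ with $\E X\le(1,\dots,1)$.
Letting $X_k$ be $s_k$ with probability $1/\max(1,s_k)$ and 0 otherwise, we get $F(s)\le\prod_k\max(1,s_k)$.
If $F(s)\ge2$, some $s_k$ exceeds 1, and so $F(s)\le\prod_k(1+s_k)-1$.
Therefore $F$ is matched by
\[
  M(u):=\prod_{k=1}^K(1+u_k/L)-1,
  \qquad L:=\frac{1}{2^{1/K}-1},
\]
which is a martingale merging function.

Conversely, let $I_1,I_2,\dots$ list each nonempty subset of $\{2,\dots,K\}$ infinitely often.
Set $F(s):=\prod_{k\in I_i}s_k$ if $s_1=1/i$, and $F(s):=0$ if $s_1$ is not of this form.
Conditioning on the first step shows that $F$ is a 1-round merging function.
Suppose $M$, with coefficients $c_I$, matches it with head start $L$.
Fix a nonempty $I\subseteq\{2,\dots,K\}$, and let $s_1=1/i$ with $I_i=I$, $s_k=u\ge2$ for $k\in I$, and $s_k=0$ for the remaining $k$.
Letting $i\to\infty$ and then $u\to\infty$ gives $c_IL^{|I|}\ge1$.
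Summing $c_I\ge L^{-|I|}$ over $I$ we get $(1+1/L)^{K-1}\le2$.
Thus
\[
  \frac{1}{2^{1/(K-1)}-1}\le H_1(K)\le\frac{1}{2^{1/K}-1},
\]
which proves (a).

The upper bounds in (b) and (c) are Theorem~\ref{thm:upper}.
For the lower bound in (c), take $m:=\lfloor K/w\rfloor$ disjoint groups of $w:=\lceil\ln^2K\rceil$ Sceptics.
Let $X$ be $w$ at one uniformly chosen coordinate in each group, independently, and 0 elsewhere.
It is spread.
The function
\[
  \phi(y):=\prod_{\text{groups }C}\Bigl(1-\prod_{k\in C}(1-y_k/w)_+\Bigr)
\]
is separately concave and equals 1 when $y$ reaches a target.
Put $L:=\ln m-1$.
For large $K$ we have $(1-L/w)^w\ge e^{-L-L^2/w}\ge1/m$, and so $\phi(L,\dots,L)\le(1-1/m)^m<1/2$.
Lemma~\ref{lem:obstacle} gives $H_\infty(K)\ge L=(1-o(1))\ln K$.

\subsection{Proof of Theorem~\ref{thm:rounds}(b)}

We build $r+1$ blocks of coupon collector problems, in which the solution in the earlier blocks determines both the positions and the levels of the coupons in the next one.
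With only $r$ rounds, some block must be played before its coupons are known.
This overall plan follows pointer chasing arguments in communication complexity \cite{NW}.

Fix $r$, and let $K$ be sufficiently large throughout.
Let $w=2^{J+1}$ be the largest power of 2 not exceeding $\sqrt K$, and set
\[
  g:=\lfloor K^{1/(3r)}\rfloor,\quad
  m_t:=4rg^t,\quad
  L:=\frac{J\ln g}{384},\quad
  p:=\frac{1}{4\sqrt g}.
\]
Then $L\sim\ln^2K/(2304\,r\ln2)$, so that $L\ge\ln^2K/(1600\,r)$.
For $t=0,\dots,r$, \emph{block} $t$ consists of $m_t$ groups of $w$ Sceptics.
This uses at most $8rK^{5/6}\le K$ Sceptics, and the others are ignored.
We number the Sceptics so that within each round the blocks move in the order $r,r-1,\dots,0$.

A \emph{label} of a group is a nonempty subset $C$ of it.
A \emph{pick} from $C$ is a vector on the group that is $|C|$ at one coordinate in $C$ and 0 elsewhere.
Each group in block 0 is labelled by itself, and a \emph{0-chain} consists of one pick from each of these labels.
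For $t\ge1$ we will attach to each $(t-1)$-chain $x$ a label for every group in block $t$.
A \emph{$t$-chain} consists of a $(t-1)$-chain $x$ and one pick from each label attached to $x$.
The targets are the $r$-chains.

Generate $X$ block by block, making all picks uniformly and independently.
Given the earlier blocks, the groups of a block are independent, each coordinate has mean at most 1, and the product of two coordinates in the same group is 0.
Hence $X$ is spread, for any choice of labels.

Let $y$ be a nonnegative vector on block $t\ge1$.
It is \emph{modest} if $\sum_k\min(y_k,w)\le3Lwm_t$.
It \emph{misses} a label $C$ if $y_k\le|C|/2$ for all $k\in C$.
It \emph{serves} a $(t-1)$-chain $x$ if it misses at most $m_0\log w$ of the labels attached to $x$.

\begin{lemma}\label{lem:labels}
  The labels can be chosen so that, for $t=1,\dots,r$, each modest vector on block $t$ serves fewer than $w^2$ of the $(t-1)$-chains.
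\end{lemma}

\begin{proof}
  Proceed by induction on $t$.
  Independently for each $(t-1)$-chain and each group in block $t$, choose $j$ uniformly in $\{1,\dots,J\}$ and then a uniformly random label of size $2^j$.

  Fix a modest $y$.
  Let $\rho_{i,j}$ be the fraction of coordinates in group $i$ with $y_k>2^{j-1}$.
  Since $\sum_{j=1}^J2^j\one_{\{u>2^{j-1}\}}\le4\min(u,w)$ for $u\ge0$, the average of $2^j\rho_{i,j}$ over all pairs $(i,j)$ is at most $12L/J$.
  So at least three quarters of the pairs satisfy
  \[
    2^j\rho_{i,j}\le48L/J=(\ln g)/8,
  \]
  and at least a quarter satisfy both this and $j>J/2$.
  For these last pairs $\rho_{i,j}\le1/4$.
  As $2^j\le w/2$, a random label of size $2^j$ in group $i$ is then missed with probability
  \[
    \prod_{a=0}^{2^j-1}\left(1-\frac{\rho_{i,j}w}{w-a}\right)
    \ge(1-2\rho_{i,j})^{2^j}
    \ge\exp(-4\cdot2^j\rho_{i,j})
    \ge g^{-1/2}.
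  \]
  For a given chain, the number of missed labels is therefore a sum of independent indicators with mean at least $m_tp$.
  We have $m_0\log w\le m_tp/2$, so by Chernoff's bound $y$ serves the chain with probability at most $e^{-m_tp/8}$.
  These events are independent for different chains.

  There are at most $w^{m_0+\dots+m_{t-1}}\le w^{2m_t/g}\le e^{m_tp/16}$ chains.
  The probability that $y$ serves at least $w^2$ of them is thus at most $e^{-w^2m_tp/16}$.
  Which labels $y$ misses depends only on the comparisons of its coordinates with the $J$ numbers $2^{j-1}$, so it suffices to consider at most $(J+1)^{wm_t}$ modest vectors.
  Since $\ln(J+1)<wp/16$, the union bound is less than 1.
\end{proof}

Fix such labels and any $Y$ with the cyclic schedule.
For $t=1,\dots,r$, let $\tau_t$ be the time at which block $t$ completes its moves in round $t$, and let $\tau_{r+1}:=rK$.
By our ordering, block 0 has not moved by time $\tau_1$, and block $t\ge1$ does not move during $(\tau_t,\tau_{t+1}]$.
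For $t=0,\dots,r$ put
\[
  A_t:=\max_{t\text{-chains }x}\phi_x(Y_{\tau_{t+1}}),
  \qquad
  \delta_t:=(L/w)^{m_0}w^{3t}.
\]
Then $A_0=\delta_0$.
We claim that, for $t\ge1$,
\begin{equation}\label{eq:step}
  \P(A_{t-1}\le\delta_{t-1},\ A_t>\delta_t)\le e^{-L}+1/w.
\end{equation}

Let $y$ be the state of block $t$ at time $\tau_t$, which is also its state at time $\tau_{t+1}$.
By Lemma~\ref{lem:sum}, it is modest except with probability at most $e^{-Lm_t}\le e^{-L}$.
Condition on $\FFF_{\tau_t}$, and suppose that $y$ is modest and $A_{t-1}\le\delta_{t-1}$.
Let $x'$ be a $t$-chain extending a $(t-1)$-chain $x$.
If $y$ does not serve $x$, each missed label contributes a factor of at most $1/2$, and so
\[
  \phi_{x'}(Y_{\tau_{t+1}})\le w^{-m_0}\le\delta_t.
\]
Since always $\phi_{x'}\le\phi_x$, the event $A_t>\delta_t$ requires $\phi_x(Y_{\tau_{t+1}})>\delta_t$ for one of the fewer than $w^2$ chains $x$ served by $y$.
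For each of them, $\phi_x(Y_n)$ is a supermartingale whose value at time $\tau_t$ is at most $\delta_{t-1}$.
It exceeds $\delta_t$ at time $\tau_{t+1}$ with conditional probability at most $w^{-3}$.
This proves \eqref{eq:step}.

If $Y_{rK}$ reaches a target, then $A_r=1>(L^4/w)^r=\delta_r$.
By \eqref{eq:step} this has probability at most $r(e^{-L}+1/w)\le1/2$, and Lemma~\ref{lem:obstacle} gives $H_r(K)\ge L$.

\subsection{Proof of Theorem~\ref{thm:sparse}}

The schedule is now arbitrary, so we need another way of forcing decisions to be made early.
We use teams of $d$ Sceptics whose capitals must reach a large product in one of many incompatible proportions.

Fix $d$, and let $K$ be sufficiently large.
For an integer $J$ put
\[
  Q:=\binom{J+d-1}{d-1},\quad
  T:=Q^{d-1},\quad
  D:=Q^2T^2,\quad
  A:=D^J,
\]
and take the largest $J$ with $d^2A\le K$.
Then $J$ has the order $\log K/\log\log K$.
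Define $L$ by $L^{d^2}=T/(6d\,2^d)$.
It has the order $J^{(1-1/d)^2}$, and so it suffices to prove $H_\infty(K,d^2)\ge L$.

A \emph{shape} is a vector $z=(D^{j_1},\dots,D^{j_d})$, where $j_1,\dots,j_d$ are nonnegative integers with sum $J$.
Number the $Q$ shapes by the residues modulo $Q$.
Each box $[0,z]$ has volume $A$, and two different boxes intersect in volume at most $A/D$.
For $y\in[0,\infty)^d$ let $v(y):=y_1\cdots y_d/A$.
Since $A\phi_z(y)$ is the volume of $[0,y]\cap[0,z]$, Bonferroni's inequality gives
\begin{equation}\label{eq:boxes}
  \phi_z(y)\le v(y),
  \qquad
  \sum_z\phi_z(y)\le v(y)+\delta,
  \qquad\text{where }\delta:=Q^2/D=T^{-2}.
\end{equation}

Form $d$ \emph{classes}, each consisting of $A$ \emph{teams} of $d$ Sceptics, all teams being disjoint.
Give each team $P$ in class $i$ a \emph{type} $(h_j(P))_{j\ne i}$, which is a vector of $d-1$ residues modulo $Q$, so that each of the $T$ types occurs $A/T$ times in that class.
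A target is determined by a choice of teams $P_1,\dots,P_d$, one from each class.
On $P_j$ it equals the shape $z_j$ with number
\[
  \sum_{i\ne j}h_j(P_i)\bmod Q,
\]
and outside the chosen teams it is 0.
It has $d^2$ nonzero components.

Let $X$ be obtained by choosing the teams uniformly and independently.
If a set $I$ of Sceptics meets exactly $a$ classes, then $\prod_{k\in I}X_k$ is nonzero with probability at most $A^{-a}$.
It never exceeds $A^a$, because the components of a shape are at least 1 and have product $A$.
So $X$ is spread.

Fix $Y$ and a time $N$, and write $Y^P_n$ for the restriction of $Y_n$ to a team $P$.
The processes $v(Y^P_n)$ are uncorrelated martingales starting from $L^d/A<\delta$.
Say that $P$ \emph{wakes up} at the first time when $v(Y^P_n)\ge\delta$; it is \emph{asleep} before that time and \emph{awake} from then on.
No two teams wake up at the same step.
Define
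\[
  \Theta^P_n:=
  \begin{cases}
    2v(Y^P_n) & \text{if $P$ is asleep at time $n$},\\
    \sum_z\phi_z(Y^P_n) & \text{if $P$ is awake at time $n$}.
  \end{cases}
\]
By \eqref{eq:boxes}, the second expression does not exceed the first at the moment of waking.
Hence $\Theta^P$ is a supermartingale.
So is any product of these processes over distinct teams, since at each step at most one factor, known in advance, can change.

Let $\mu:=L^d/T$.
Apply Lemma~\ref{lem:sum} to the teams of one type in one class, for which $\mu/\delta\ge T$.
Except with probability at most $dTe^{-T}\le1/4$, we have
\begin{equation}\label{eq:asleep}
  \sum_{P\text{ of the given class and type, asleep at time }n}v(Y^P_n)\le3\mu
\end{equation}
for all classes, types, and times $n$.

Suppose $Y_N$ reaches the target determined by $P_1,\dots,P_d$.
All these teams are then awake.
If $P_i$ was the last of them to wake up, it was still asleep at the first time $\sigma$ when all the others were awake.

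Now fix $i$ and the teams $P_j$, $j\ne i$, which fixes the stopping time $\sigma$.
Condition on $\FFF_\sigma$, and suppose that $\sigma\le N$ and that \eqref{eq:asleep} holds at time $\sigma$.
By the supermartingale property of $\phi_x(Y_n)$, the conditional probability that $Y_N$ reaches a target formed by these teams and some $P_i$ asleep at time $\sigma$ is at most
\[
  \sum_{P_i\text{ asleep at }\sigma}\ \prod_{j=1}^d\phi_{z_j}(Y^{P_j}_\sigma).
\]
As the type of $P_i$ runs through its $T$ values, $(z_j)_{j\ne i}$ runs through all $(d-1)$-tuples of shapes exactly once.
Grouping the terms by type and using \eqref{eq:boxes} and \eqref{eq:asleep}, we bound the sum by
\[
  3\mu\prod_{j\ne i}\sum_z\phi_z(Y^{P_j}_\sigma)
  =3\mu\prod_{j\ne i}\Theta^{P_j}_\sigma.
\]
By optional stopping, the integral of the last product over $\{\sigma\le N\}$ is at most $(2L^d/A)^{d-1}$.
There are $dA^{d-1}$ choices of $i$ and $(P_j)_{j\ne i}$.
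Therefore $Y_N$ reaches a target with probability at most
\[
  \frac14+3d\mu(2L^d)^{d-1}
  =\frac14+\frac{3d\,2^{d-1}L^{d^2}}{T}
  =\frac12.
\]
Lemma~\ref{lem:obstacle} completes the proof.

\end{document}
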